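\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\gap}{\mathrm{gap}}

\title{Transfer Reinforcement Learning without Low-rank Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation for reinforcement learning (RL) can be transferred by reading singular subspaces off the optimal $Q$-functions of source tasks. The known guarantees for this approach also require the target's transition kernel to factor through those subspaces. We determine what transfer achieves without that requirement. Suppose only that the target's $Q^*$ is close to the span of $D$ transferred features, and let $r\le S$ be the rank of the unknown target kernel along its next-state mode. We give a polynomial-time online algorithm that finds an $\eps$-optimal policy in $\tilde O(H^7(D+r)/\eps^2)$ episodes, plus a term of order $1/\eps$. We prove that the additive $r$ is necessary, even with exact features, a known kernel and a generative model. For arbitrary dynamics on $S$ states and $A$ actions, an action representation therefore gives the optimal rate $S/\eps^2$, a state representation gives $(S+A)/\eps^2$, and even both together do not remove $S$. The algorithm also has square-root regret. Finally, we show that in the $(d,d,d)$ Tucker rank setting the source sample complexity need only be quadratic in the transfer-ability coefficient, where a quartic dependence had been conjectured.
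\end{abstract}

\section{Introduction}

Learning an $\eps$-optimal policy in a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$ takes on the order of $SA/\eps^2$ samples. Transfer learning tries to lower this cost by first solving related source MDPs, in which samples are cheap. Sam, Chen and Yu \cite{scy24} proposed a simple method: estimate the optimal $Q$-function of each of $M$ sources, concatenate the leading $d$ singular vectors, and use them as features in the target. They consider four settings, named after the Tucker rank of the transition kernel, and state regret bounds from which $A$, $S$, or both have disappeared.

What this method learns is much less than what its analysis assumes. It learns subspaces of optimal $Q$-functions, which are the objects observed to have low rank in experiments \cite{yang20}. The analysis needs these subspaces to contain every slice of the target kernel, and hence the Bellman backup of every value function. Without such a condition, the error of approximate value iteration can grow exponentially in $H$ \cite{scy23}, and a linear $Q^*$ can be exponentially hard to learn \cite{was21}. It is thus natural to ask what a representation of $Q^*$ alone is worth, and whether the answer depends on the mode along which it is transferred.

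\paragraph{Our Contributions:} We answer both questions at leading order in $\eps$. With $D$ features that realize $Q^*$, the sample complexity is governed by the sum $D+r$, where $r$ is the rank of the target kernel along the next-state mode. The learner knows nothing about the factors of the kernel, and $r=S$ places no restriction on the dynamics.
\begin{itemize}
\item We give an online algorithm that attains the rate $(D+r)/\eps^2$ in time polynomial in the size of the MDP (Theorem~\ref{thm:pac}). It needs no Bellman completeness, suboptimality gap or target simulator. In particular, when an action representation is transferred, the Tucker rank assumption on the target can be deleted without changing the leading dependence on $S$ and $A$.
\item We prove an $\Omega(r/\eps^2)$ lower bound that holds in all four settings, with any number of source samples (Theorem~\ref{thm:lb}).
\item We obtain square-root regret in polynomial time (Theorem~\ref{thm:reg}). We also answer negatively the question in \cite{scy24} of whether the $(d,d,d)$ setting needs a source budget quartic in the transfer-ability coefficient $\alpha$ (Theorem~\ref{thm:alpha}).
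\end{itemize}
Table~\ref{tab:main} summarizes the rates.

\begin{table}[h]
\centering
\begin{tabular}{cc|cc|c}
\toprule
 & & \multicolumn{2}{c|}{This work (polynomial time)} & OLIVE \cite{jiang17,jlm21}\\
Setting & $D$ & Rank $r$ & Any dynamics & Any dynamics\\
\midrule
$(S,S,d)$ & $dMS$ & $S$ & $S$ & $S^3$\\
$(S,d,A)$ & $dMA$ & $A+r$ & $S+A$ & $A(S+A)^2$\\
$(d,S,A)$ & $dM$ & $r$ & $S$ & $S^2$\\
$(d,d,d)$ & $d^2M^2$ & $r$ & $S$ & $S^2$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $1/\eps^2$ in the number of target episodes when only $Q^*$ lies in the transferred space. Logarithms and polynomials in $d,M,H$ are omitted. A tabular algorithm has coefficient $SA$. Our entries have matching lower bounds (Section~\ref{sec:opt}).}
\label{tab:main}
\end{table}

\section{Related Work}

\textbf{Transfer RL and low-rank $Q$-functions:} Agarwal et al.\ \cite{agarwal23} and Sam et al.\ \cite{scy24} transfer features that make the target approximately a linear MDP. We take the source phase and the coefficient $\alpha$ from \cite{scy24}. For a single task with a generative model, Shah et al.\ \cite{shah20} exploit a low-rank $Q^*$ when the discount factor is small. Longer horizons have been treated with more structure, such as low Tucker rank \cite{scy23} or low-rank $Q^\pi$ for all deterministic $\pi$ \cite{sjp24}.

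\textbf{RL with a linear $Q^*$:} Our model has $Q$-type Bellman rank at most $D+r$. With indicator features for $V^*$, it is also a linear $Q^*/V^*$ model in the sense of Du et al.\ \cite{du21}, the closest earlier positive result. Polynomial sample complexity is therefore known. For example, the analysis of OLIVE in \cite{jlm21} gives $D(D+r)^2/\eps^2$ up to factors of $H$ and logarithms. These algorithms solve nonconvex problems, and the one in OLIVE is NP-hard even for tabular MDPs \cite{dann18}. The square-root regret of \cite{dong20} uses similar optimization and is polynomial in $A$. Efficient algorithms are known under further conditions, such as determinism \cite{wen13} or Bellman completeness \cite{gm24,lbc26}. With exponentially many states, a linear $Q^*$ is statistically hard \cite{was21,wwk21,wsg22}, and linear $Q^*/V^*$ is computationally hard \cite{kane22}.

\textbf{Techniques:} Regarding $Q^*_h$ and $V^*_{h+1}$ as one linear parameter comes from \cite{du21}. We combine it with rare switching \cite{aps11}, down-weighting of corrupted observations \cite{he22}, the $(1+1/H)$ correction of \cite{aom17}, and elimination with largest-width exploration \cite{auer02,xmd21}. Using independent samples to save a dimension factor goes back to \cite{auer02}, and replaying past policies appears in \cite{zw22}. The new ingredient is the convex backup \eqref{eq:width} and its analysis. Our lower bound borrows nearly orthogonal vectors and geometrically decaying values from \cite{was21,wwk21}, and the idea of reaching a hidden point by small moves from \cite{wsg22}.

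\section{Preliminaries}

The target MDP has $S$ states, $A$ actions and horizon $H$. At step $h$, the pair $(s,a)$ produces a random \emph{outcome} $(R,s')$. The reward $R\in[0,1]$ has mean $\bar R_h(s,a)$, and $s'$ has law $P_h(s,a)$, viewed as a vector in $\R^S$. The optimal values satisfy
\[
Q^*_h(s,a)=\bar R_h(s,a)+P_h(s,a)\cdot V^*_{h+1},\qquad V^*_h(s)=\max_aQ^*_h(s,a),\qquad V^*_{H+1}=0.
\]
Write $\gap_h(s,a)=V^*_h(s)-Q^*_h(s,a)$. Policies are Markov. For an initial distribution $\mu$, the \emph{suboptimality} of a policy $\pi$ is
\begin{equation}\label{eq:pdl}
\E_{s\sim\mu}[V^*_1(s)-V^\pi_1(s)]=\E_{\mu,\pi}\sum_{h=1}^H\gap_h(s_h,a_h),
\end{equation}
and $\pi$ is $\eps$-optimal if this is at most $\eps$. Regret is the sum of the suboptimalities of the policies played. Unless stated otherwise, $\mu$ is fixed and unknown. The learner first queries generative models of $M$ sources, and then interacts with the target online.

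\subsection{The Next-state Rank}

\begin{definition}
The \emph{next-state rank} $r$ is the maximum over $h$ of the dimension of the span of the vectors $P_h(s,a)$.
\end{definition}

This is the first entry of the Tucker rank of the kernel, and it is always at most $S$.

\subsection{Realizable Targets}

\begin{assumption}\label{asm:real}
The learner knows features $\phi_h(s,a)\in\R^D$ with $\|\phi_h(s,a)\|_2\le1$, and numbers $B\ge1$ and $\xi\in[0,H]$. For every $h$ there is $\theta_h$ with $\|\theta_h\|_2\le B$ such that $|Q^*_h(s,a)-\phi_h(s,a)\cdot\theta_h|\le\xi$ for all $(s,a)$.
\end{assumption}

This is our only assumption on the target. Throughout, we write
\[
p=D+r,\qquad n=D+S.
\]
We keep the names of the four settings of \cite{scy24}, but use them only to say where the $S\times A$ matrix $Q^*_h$ lies. Let $\cF\subseteq\R^S$ and $\cG\subseteq\R^A$ be transferred subspaces of dimension at most $dM$. In the $(S,S,d)$ setting the rows of $Q^*_h$ lie in $\cG$. In the $(S,d,A)$ setting its columns lie in $\cF$. In the $(d,d,d)$ setting both hold, that is, $Q^*_h\in\cF\otimes\cG$. In the $(d,S,A)$ setting $Q^*_h$ lies in a transferred subspace of $\R^{S\times A}$ of dimension at most $dM$. The assumptions of \cite{scy24} put every slice $P_h(s'|\cdot,\cdot)$ in the same space, which forces $r\le D$.

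\section{Transfer-ability}

\begin{assumption}\label{asm:src}
Each source matrix $Q^*_{m,h}$ has rank $d$ and satisfies $\sigma_d(Q^*_{m,h})\ge\sqrt{SA}/\chi$.
\end{assumption}

The incoherence, conditioning and signal assumptions of \cite{scy24} imply this, with $\chi$ independent of $S$ and $A$.

\begin{definition}[Transfer-ability coefficient, after \cite{scy24}]
A subspace $\cW\subseteq\R^A$ has \emph{coefficient} $\alpha\ge1$ at step $h$ if there are orthonormal bases of $\cW$ and of the row spaces of $Q^*_{1,h},\dots,Q^*_{M,h}$ such that each basis vector of $\cW$ is a combination of the $dM$ source basis vectors with coefficients in $[-\alpha,\alpha]$. For subspaces of $\R^S$, use column spaces.
\end{definition}

The source phase computes estimates $\bar Q_{m,h}$ with entrywise error at most $\eta$. Let $\hat\cF_h$ and $\hat\cG_h$ be the sums over $m$ of their top $d$ left and right singular subspaces. Put
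\[
\varrho=2\chi\alpha\eta(dM)^{3/2}.
\]

\begin{proposition}\label{prop:src}
Let Assumption~\ref{asm:src} hold and let $\varrho\le1/3$. Suppose $\cW_1\subseteq\R^S$ and $\cW_2\subseteq\R^A$ have coefficient $\alpha$ at step $h$. Then there is a linear map $\mathcal L:\cW_1\otimes\cW_2\to\hat\cF_h\otimes\hat\cG_h$ with
\[
\|\mathcal LQ-Q\|_\infty\le3\varrho\|Q\|_\infty
\]
in the entrywise norm. The same holds with $\cW_1,\hat\cF_h$ both replaced by $\R^S$, or with $\cW_2,\hat\cG_h$ both replaced by $\R^A$.
\end{proposition}

Suppose the relevant singular subspaces of the target's $Q^*_h$ have coefficient $\alpha$. An orthonormal basis of the estimated space then satisfies Assumption~\ref{asm:real} with $\xi=3\varrho H$ and $B=2H\sqrt{SA}$. The proof is in Appendix~\ref{app:src}.

\subsection{Information Theoretic Lower Bound}

Even a perfect representation of $Q^*$ leaves a cost proportional to $r$.

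\begin{theorem}\label{thm:lb}
For each integer $k\ge1$ there are $c_k,C_k>0$ with the following property. Let $C_k\le r\le S$, $A\ge kr^{1/k}\lceil\log_2r\rceil$, $H\ge\log_2r$ and $\eps\le c_k$. There are subspaces $\cF,\cG$ of dimension at most $C_k\log^{k+2}r$, and a family of targets with a common kernel of next-state rank at most $r$, such that:
\begin{enumerate}
\item[(i)] every target has $Q^*_h\in\cF\otimes\cG$ for all $h$;
\item[(ii)] any algorithm that returns an $\eps$-optimal policy with probability $2/3$ on every target needs $c_kr/\eps^2$ target samples, even if it knows $\cF$, $\cG$ and the kernel and has a generative model.
\end{enumerate}
The targets can be given one common source, with $\alpha=1$. Moreover, for $N\ge r$ and a suitable $\eps$, every online algorithm has expected regret at least $c_k\sqrt{rN/H}$ over $N$ episodes on some target in the family.
\end{theorem}

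Because $Q^*_h\in\cF\otimes\cG$, the theorem applies to all four settings. Because $k$ is arbitrary, it applies when $A$ is much smaller than $r$. In the construction, the states are words of length $k$ and an action changes one letter. The optimal value measures similarity to a hidden word. Rewards reveal almost nothing unless an action points exactly to that word. See Appendix~\ref{app:lb}.

\section{Algorithm}

A regression on $\phi_h$ alone can magnify the error in an estimate of $V^*_{h+1}$ by $\sqrt D$ at every step. To prevent this, we estimate the joint parameter $\vartheta_h=(\theta_h,V^*_{h+1})\in\R^n$. For \emph{every} $\nu\in\R^S$,
\begin{equation}\label{eq:id}
\phi_h(s,a)\cdot\theta_h=(\phi_h(s,a),-\nu)\cdot\vartheta_h+\nu\cdot V^*_{h+1}.
\end{equation}
We call $\nu$ a \emph{surrogate transition}. The first term can be estimated from the data at step $h$, and the second from the estimates at step $h+1$. The choice $\nu=P_h(s,a)$ would pass errors back without magnifying them, but most actions are never tried and their transitions are unknown. The algorithm instead chooses the $\nu$ with the smallest error bound. This is a convex problem, and only the analysis needs the true transition.

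\paragraph{Parameters.} Given a number of episodes $K$ and $\delta\in(0,1)$, set
\[
\lambda=\frac1{B^2+H^2S},\qquad \iota=\log\frac{10H^2S^2AK}{\lambda\delta},\qquad \beta=3H\sqrt\iota,\qquad \tau=\frac\beta{\sqrt K},\qquad t_0=\lceil3\iota\rceil.
\]
The algorithm keeps value estimates $\hat V_h$ and nonincreasing error bounds $u_h$, both in $[0,H]^S$.

\paragraph{Records.} Fix a step $h$, which we omit from the notation for records. Let $(s_k,a_k)$ be the pair at this step in episode $k$, let $(R_k,s'_k)$ be its outcome, and let $t_k$ count the earlier visits to $(h,s_k,a_k)$. If $t_k<t_0$, set $\omega_k,c_k,\hat x_k,y_k$ to zero. Otherwise the record is \emph{usable}. Let $\hat P_k$ be the empirical next-state distribution of those $t_k$ earlier visits, and define
\begin{align*}
e_k(s')&=2\sqrt{\hat P_k(s')\iota/t_k}+4\iota/t_k, & c_k&=\xi+e_k\cdot u_{h+1},\qquad \omega_k=\frac{\tau}{\tau+c_k},\\
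\hat x_k&=(\phi_h(s_k,a_k),-\hat P_k), & y_k&=R_k+\hat V_{h+1}(s'_k)-\hat P_k\cdot\hat V_{h+1}.
\end{align*}
Here $u_{h+1}$ and $\hat V_{h+1}$ take their values during episode $k$. The label $y_k$ is a noisy measurement of $\hat x_k\cdot\vartheta_h$, and $c_k$ controls its bias. The regression before episode $k$ is
\[
\hat\Lambda_k=\lambda I+\sum_{i<k}\omega_i\hat x_i\hat x_i^\top,\qquad
\hat\vartheta_k=\hat\Lambda_k^{-1}\sum_{i<k}\omega_i\hat x_iy_i,\qquad
\rho_k=\beta+\Big(\sum_{i<k}\omega_ic_i^2\Big)^{1/2}.
\]

\paragraph{Backup.} Write $\|x\|_\Lambda^2=x^\top\Lambda x$, and let $|\nu|$ be the coordinatewise absolute value. The \emph{width} of $(s,a)$ is
\begin{equation}\label{eq:width}
w_h(s,a)=\min\Big\{H,\ \xi+\min_{\nu\in\R^S}\big[\rho_k\|(\phi_h(s,a),-\nu)\|_{\hat\Lambda_k^{-1}}+|\nu|\cdot u_{h+1}\big]\Big\}.
\end{equation}
With a minimizing $\nu$, the estimate is
\begin{equation}\label{eq:est}
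\hat Q_h(s,a)=\mathrm{clip}_{[0,H]}\big((\phi_h(s,a),-\nu)\cdot\hat\vartheta_k+\nu\cdot\hat V_{h+1}\big).
\end{equation}

\begin{algorithm}[h]
\caption{Exploration}\label{alg:explore}
\begin{algorithmic}[1]
\State Set $u_h\equiv H$ and $\hat V_h\equiv0$, with $\hat\pi_h$ arbitrary, for $h\le H$. Set $u_{H+1}\equiv\hat V_{H+1}\equiv0$.
\For{$k=1,\dots,K$}
\If{$k=1$, or $\det\hat\Lambda_k$ has more than doubled at some step since the last plan}
\For{$h=H,\dots,1$ and every state $s$} \Comment{one plan}
\State Compute $w_h(s,\cdot)$ and $\hat Q_h(s,\cdot)$ by \eqref{eq:width} and \eqref{eq:est}.
\State $\cA_h(s)\gets\{a:(\hat Q_h+\sqrt n\,w_h)(s,a)\ge\max_b(\hat Q_h-\sqrt n\,w_h)(s,b)\}$.
\State $\pi_h(s)\gets\arg\max_{a\in\cA_h(s)}w_h(s,a)$.
\If{$w_h(s,\pi_h(s))<u_h(s)$}
\State $u_h(s)\gets w_h(s,\pi_h(s))$.
\State $\hat\pi_h(s)\gets\arg\max_{a\in\cA_h(s)}\hat Q_h(s,a)$ and $\hat V_h(s)\gets\hat Q_h(s,\hat\pi_h(s))$.
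\EndIf
\EndFor
\EndIf
\State Play $\pi^k=\pi$ and store one record for each step.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:explore} collects its data adaptively, so its estimates are only guaranteed to within $\sqrt n$ times the width. Algorithm~\ref{alg:target} removes this factor by refitting the same design on fresh outcomes. It fixes the output policy one step at a time, because an untried action may lead to states at which nothing has yet been learned.

\begin{algorithm}[h]
\caption{Target Phase}\label{alg:target}
\begin{algorithmic}[1]
\For{stage $j=1,\dots,H$}
\State In every episode of this stage, follow $\pi^{\rm out}_1,\dots,\pi^{\rm out}_{j-1}$ before step $j$.
\State Run Algorithm~\ref{alg:explore} from scratch on steps $j,\dots,H$.
\State Replay each of $\pi^1,\dots,\pi^K$ eight times.
\State For each $(h,s,a)$, replace the outcomes of its usable records, in order, by the outcomes of its replay visits. If there are too few, keep the old outcomes.
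\State Keep the planning times and all $\hat P,\omega,\nu,w,u,\cA$ unchanged. Starting from $\hat V\equiv0$, recompute $y,\hat\vartheta,\hat Q,\hat\pi,\hat V$ in their original order.
\State $\pi^{\rm out}_j\gets\hat\pi_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

Neither algorithm uses $r$. Each plan solves at most $HSA$ second-order cone programs, so the running time is polynomial in $S,A,D,H,K$ and $\iota$. It is enough to solve \eqref{eq:width} to additive accuracy $1/K$ and use the attained value in the width. This changes only constants in the proofs.

\section{Theoretical Results}

Below, $C$ denotes an absolute constant, and $\tilde O$ hides logarithmic factors, including those in $A$, $B$ and $1/\delta$.

\begin{theorem}\label{thm:pac}
Under Assumption~\ref{asm:real}, Algorithm~\ref{alg:target} uses $9HK$ episodes. With probability at least $1-\delta$, the suboptimality of $\pi^{\rm out}$ is at most
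\[
C\Big(H^3\iota\sqrt{p/K}+H^2\xi\sqrt{p\iota}+H^5S^2np\,\iota^4/K\Big).
\]
Hence, for $\eps\in(0,H]$, it finds an $(\eps+\tilde O(H^2\xi\sqrt p))$-optimal policy in
\[
\tilde O\left(\frac{H^7(D+r)}{\eps^2}+\frac{H^6S^2(D+S)(D+r)}{\eps}\right)
\]
episodes.
\end{theorem}

A linear MDP description of the target could require $D+r$ features. Theorem~\ref{thm:pac} says that, at leading order, the learner pays only for this dimension, although it is given just the $D$ features that describe $Q^*$.

\begin{theorem}\label{thm:reg}
Under Assumption~\ref{asm:real}, each of the following holds over $N$ episodes with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Running Algorithm~\ref{alg:target} with $K=\lceil N/(H\sqrt n)\rceil$ and then playing $\pi^{\rm out}$ has regret
\[
\tilde O\big(H^{7/2}n^{1/4}\sqrt{pN}+H^2\xi N\sqrt p+H^6S^2n^{3/2}p\big).
\]
\item[(b)] Even if the initial distribution of each episode is chosen adaptively, Algorithm~\ref{alg:explore} with $K=N$ has regret
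\[
\tilde O\big(H^3\sqrt{npN}+H^2\xi N\sqrt{np}+H^5S^2n^{3/2}p\big).
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:ub}. Substituting $\xi=3\varrho H$ from Proposition~\ref{prop:src} gives an end-to-end guarantee in the three settings whose features are singular vectors.

\begin{corollary}\label{cor:transfer}
Let Assumption~\ref{asm:src} hold. Suppose the row space of every target $Q^*_h$ has coefficient $\alpha$ in the $(S,S,d)$ setting, its column space does in the $(S,d,A)$ setting, or both do in the $(d,d,d)$ setting. Then source accuracy
\[
\eta=\tilde\Theta\Big(\frac{\eps}{\alpha\chi H^3\sqrt{(dM)^3p}}\Big)
\]
suffices to find a $2\eps$-optimal policy within the number of episodes in Theorem~\ref{thm:pac}, with $D$ as in Table~\ref{tab:main}.
\end{corollary}

For arbitrary source dynamics, empirical backward induction reaches accuracy $\eta$ with $\tilde O(MH^5SA/\eta^2)$ samples, by Hoeffding's inequality. The sources in \cite{scy24} have low Tucker rank, and the backups of their near-optimal value functions are incoherent and well conditioned. For such sources, LR-EVI \cite[Theorem~9]{scy23} needs $\tilde O(M(S+A)/\eta^2)$ samples, times a polynomial in $d$, $H$, the incoherence and the condition number. In both cases the budget is quadratic in $\alpha$. This is also true in the original model.

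\begin{theorem}\label{thm:alpha}
Assume the $(d,d,d)$ model of \cite{scy24}: the sources are as just described and satisfy Assumption~\ref{asm:src}, and the target's $\bar R_h$ and slices $P_h(s'|\cdot,\cdot)$ lie in a product of two subspaces with coefficient $\alpha$. Then $\tilde O(\alpha^2(S+A)T)$ source samples, times a polynomial in $d,M,H,\chi$ and the source regularity parameters, suffice for regret $\tilde O(\sqrt{d^6M^6H^3T})$ over $T$ target steps, with high probability.
\end{theorem}

This is the regret bound of \cite{scy24} with $\alpha^2$ in place of $\alpha^4$ in the source budget, so the $\alpha^4$ lower bound suggested there does not hold. The reason is that the errors of the two factors add in Proposition~\ref{prop:src}.

\subsection{Discussion of Optimality}\label{sec:opt}

Theorem~\ref{thm:lb} supplies the term $r/\eps^2$ in each row of Table~\ref{tab:main}. The other terms are classical bandit lower bounds \cite{ls20}, and hold with $r=1$. The $(S,S,d)$ setting contains $S$ separate two-armed bandits, which cost $\Omega(S/\eps^2)$. The $(S,d,A)$ setting contains an $A$-armed bandit, which costs $\Omega(A/\eps^2)$. The leading terms are thus optimal up to logarithms and polynomials in $d,M,H$, once $d$ and $H$ are at least polylogarithmic in $r$ and $A\ge r^{\Omega(1)}$.

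We do not claim optimality in three other respects. First, the lower-order term is large: the first term of Theorem~\ref{thm:pac} dominates only when $\eps\lesssim H/(S^2n)$. Second, in the $(S,S,d)$ setting our regret scales as $S^{3/4}\sqrt N$, while the lower bound scales as $\sqrt{SN}$. Third, feature errors are magnified by $\sqrt p$, which costs a factor $p$ in the source budget of Corollary~\ref{cor:transfer}.

\section{Conclusion}

A transferred representation need not describe the target's dynamics in order to be used efficiently. If it describes $Q^*$, the remaining leading-order cost is the next-state rank of the kernel, and this cost is additive and unavoidable. It is absorbed when actions are transferred, and it prevents transfer from removing the dependence on the number of states in general. Determining the regret exponent of $S$ between $1/2$ and $3/4$, and the size of the lower-order term, remain open.

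\begin{thebibliography}{99}
\bibitem{aps11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{agarwal23} A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang and X. Zhang. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
\bibitem{auer02} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{aom17} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{lbc26} Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem{dann18} C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. On oracle-efficient PAC RL with rich observations. NeurIPS, 2018.
\bibitem{dong20} K. Dong, J. Peng, Y. Wang and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.
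\bibitem{du21} S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. ICML, 2021.
\bibitem{gm24} N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. COLT, 2024.
\bibitem{he22} J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
\bibitem{jiang17} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
\bibitem{jlm21} C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
\bibitem{jin20} C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
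\bibitem{kane22} D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.
\bibitem{ls20} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{scy23} T. Sam, Y. Chen and C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. POMACS, 2023.
\bibitem{scy24} T. Sam, Y. Chen and C. L. Yu. The limits of transfer reinforcement learning with latent low-rank structure. NeurIPS, 2024.
\bibitem{shah20} D. Shah, D. Song, Z. Xu and Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS, 2020.
\bibitem{sjp24} S. Stojanovic, Y. Jedra and A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434, 2024.
\bibitem{wwk21} Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
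\bibitem{was21} G. Weisz, P. Amortila and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
\bibitem{wsg22} G. Weisz, C. Szepesv\'ari and A. Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
\bibitem{wen13} Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.
\bibitem{xmd21} H. Xu, T. Ma and S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT, 2021.
\bibitem{yang20} Y. Yang, G. Zhang, Z. Xu and D. Katabi. Harnessing structures for value-based planning and reinforcement learning. ICLR, 2020.
\bibitem{zw22} A. Zanette and M. Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. ICML, 2022.
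\end{thebibliography}

\appendix

\section{Omitted Proofs for the Target Phase}\label{app:ub}

We use three facts from \cite[Theorem~1 and Lemmas~11--12]{aps11}. Let $\Lambda_k=\lambda I+\sum_{i<k}z_iz_i^\top$.
\begin{itemize}
\item[(F1)] Suppose the $z_i$ are predictable and the $\zeta_i$ are conditionally centered and $\sigma$-subgaussian. With probability at least $1-e^{-\iota}$, for all $k$,
\[
\Big\|\sum_{i<k}z_i\zeta_i\Big\|_{\Lambda_k^{-1}}^2\le\sigma^2\big(\log\det(\Lambda_k/\lambda)+2\iota\big).
\]
\item[(F2)] $\sum_{k\le K}\min\{1,\|z_k\|^2_{\Lambda_k^{-1}}\}\le2\log\det(\Lambda_{K+1}/\lambda)$.
\item[(F3)] If $\Lambda\succeq\Lambda'\succ0$ and $\det\Lambda\le2\det\Lambda'$, then $\Lambda\preceq2\Lambda'$.
\end{itemize}
If $\|z_i\|_2^2\le2$ and the $z_i$ span at most $q$ dimensions, then $\log\det(\Lambda_{K+1}/\lambda)\le q\log(1+2K/\lambda)\le q\iota$.

We analyze stage $j=1$. Conditionally on the earlier stages, every other stage is the same problem with fewer steps and another initial distribution. Each lemma holds outside an additional event of the stated probability, and assumes the conclusions of the preceding lemmas. These probabilities sum to at most $10HS^2AKe^{-\iota}\le\delta/H$. For a record at step $h$, write $\phi_k=\phi_h(s_k,a_k)$ and $P_k=P_h(s_k,a_k)$. A superscript $k$ denotes the value in force during episode $k$. Sums involving $\omega_i$ run over usable records.

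\subsection{Validity of the Widths}

\begin{lemma}\label{lem:P}
Except with probability $2HS^2AKe^{-\iota}$, every usable record satisfies, for all $s'$ and $\gamma\in(0,1]$,
\[
|\hat P_k(s')-P_k(s')|\le e_k(s')\le\gamma P_k(s')+\frac{9\iota}{\gamma t_k}.
\]
\end{lemma}

\begin{proof}
Write $P,\hat P$ for the two probabilities and $z=\iota/t_k$. Bernstein's inequality, with a union bound over $(h,s,a,s')$ and the number of visits, gives $|\hat P-P|\le\sqrt{2Pz}+z\le P/2+2z$. Hence $P\le2\hat P+4z$ and $\hat P\le2P+2z$. The first inequality gives $|\hat P-P|\le2\sqrt{\hat Pz}+4z=e_k(s')$. The second gives $e_k(s')\le2\sqrt{2Pz}+7z\le\gamma P+9z/\gamma$.
\end{proof}

Define the noise of a usable record by
\[
\zeta_k=R_k+\hat V^k_{h+1}(s'_k)-\bar R_h(s_k,a_k)-P_k\cdot\hat V^k_{h+1}.
\]
It is conditionally centered and ranges over an interval of length at most $2H$, so it is $H$-subgaussian. The next lemma is deterministic, and applies both before and after refitting.

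\begin{lemma}\label{lem:backup}
Consider the backup of $(s,a)$ at step $h$ in a plan at episode $k$. Let $x=(\phi_h(s,a),-\nu)$ for the chosen $\nu$, and let $g\ge1$. Suppose $|\hat V^i_{h+1}-V^*_{h+1}|\le gu^i_{h+1}$ for all $i\le k$, and
\begin{equation}\label{eq:noise}
\Big|x^\top\hat\Lambda_k^{-1}\sum_{i<k}\omega_i\hat x_i\zeta_i\Big|\le gH\sqrt{2\iota}\,\|x\|_{\hat\Lambda_k^{-1}}.
\end{equation}
Then $|\hat Q_h(s,a)-Q^*_h(s,a)|\le gw_h(s,a)$.
\end{lemma}

\begin{proof}
The Bellman equation gives $y_i=\hat x_i\cdot\vartheta_h+b_i+\zeta_i$, where
\[
b_i=Q^*_h(s_i,a_i)-\phi_i\cdot\theta_h+(\hat P_i-P_i)\cdot(V^*_{h+1}-\hat V^i_{h+1}).
\]
By Lemma~\ref{lem:P}, $|b_i|\le gc_i$. We have
\[
\hat\vartheta_k-\vartheta_h=\hat\Lambda_k^{-1}\Big(\sum_{i<k}\omega_i\hat x_i(\zeta_i+b_i)-\lambda\vartheta_h\Big).
\]
Now $\sum_{i<k}\omega_i(x^\top\hat\Lambda_k^{-1}\hat x_i)^2\le\|x\|^2_{\hat\Lambda_k^{-1}}$ and $\lambda\|\vartheta_h\|_2^2\le1$. Cauchy--Schwarz and \eqref{eq:noise} therefore yield
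\[
|x\cdot(\hat\vartheta_k-\vartheta_h)|\le\Big(gH\sqrt{2\iota}+g\Big(\sum_{i<k}\omega_ic_i^2\Big)^{1/2}+1\Big)\|x\|_{\hat\Lambda_k^{-1}}\le g\rho_k\|x\|_{\hat\Lambda_k^{-1}}.
\]
By \eqref{eq:id}, the error before clipping is at most $\xi+g\rho_k\|x\|_{\hat\Lambda_k^{-1}}+g|\nu|\cdot u^k_{h+1}$. Clipping does not increase the error and makes it at most $H$.
\end{proof}

\begin{lemma}\label{lem:first}
Except with probability $He^{-\iota}$, in every plan of Algorithm~\ref{alg:explore} the set $\cA_h(s)$ contains all optimal actions, and
\[
\gap_h(s,\pi_h(s))\le4\sqrt n\,w_h(s,\pi_h(s)).
\]
\end{lemma}

\begin{proof}
Apply (F1) at each step to the vectors $\sqrt{\omega_i}\hat x_i$ and the noise $\sqrt{\omega_i}\zeta_i$. Since $n\iota+2\iota\le2n\iota$, inequality \eqref{eq:noise} holds for all $x$ and $k$ with $g=\sqrt n$.

We show that $|\hat V_h-V^*_h|\le\sqrt n\,u_h$ always holds, by induction over plans and downward in $h$. It holds initially. In the inductive step, Lemma~\ref{lem:backup} gives $|\hat Q_h-Q^*_h|\le\sqrt n\,w_h$, so any optimal action $a^*$ lies in $\cA_h(s)$. Let $\bar w=w_h(s,\pi_h(s))$, the largest width in that set. Then $\max_{a\in\cA_h(s)}\hat Q_h(s,a)$ is within $\sqrt n\,\bar w$ of $V^*_h(s)$, which completes the induction.

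Finally, every $a\in\cA_h(s)$ has $\hat Q_h(s,a)\ge\hat Q_h(s,a^*)-2\sqrt n\,\bar w$. Its gap is thus at most $4\sqrt n\,\bar w$.
\end{proof}

\subsection{The Sum of the Widths}

Let $W_h=\sum_{k\le K}w^k_h(s_k,a_k)$ be the total width of the pairs played at step $h$.

\begin{lemma}\label{lem:sum}
Except with probability $He^{-\iota}$, for all $h$,
\[
W_h\le U:=C\big(H^2\iota\sqrt{pK}+H\xi K\sqrt{p\iota}+H^4S^2np\,\iota^4\big),
\]
where $C\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $h$. For the analysis only, define
\[
x_k=(\phi_k,-P_k),\qquad \Lambda_k=\lambda I+\sum_{i<k}\omega_ix_ix_i^\top,\qquad \ell_k=\|x_k\|_{\Lambda_k^{-1}}.
\]
The vectors $x_k$ span at most $p$ dimensions.

\emph{Step 1: a good surrogate exists.} Put $z=\Lambda_k^{-1}x_k$. Then $\|z\|_{\Lambda_k}=\ell_k$ and $x_k=\lambda z+\sum_{i<k}\omega_i(x_i\cdot z)x_i$. Replace the last factor of each summand by its empirical version:
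\[
\tilde x=\lambda z+\sum_{i<k}\omega_i(x_i\cdot z)\hat x_i.
\]
The first $D$ coordinates do not change. Thus $\tilde x=(\phi_k,-\nu)$, where
\[
\nu=P_k+\sum_{i<k}\omega_i(x_i\cdot z)(\hat P_i-P_i).
\]
For every $v\in\R^n$, Cauchy--Schwarz gives $\tilde x\cdot v\le\|z\|_{\Lambda_k}\|v\|_{\hat\Lambda_k}$. Hence $\|\tilde x\|_{\hat\Lambda_k^{-1}}\le\ell_k$. Since $u_{h+1}$ is nonincreasing over time, $e_i\cdot u^k_{h+1}\le c_i$ for $i<k$. Lemma~\ref{lem:P} and Cauchy--Schwarz then give
\[
|\nu|\cdot u^k_{h+1}\le P_k\cdot u^k_{h+1}+\sum_{i<k}\omega_i|x_i\cdot z|c_i\le P_k\cdot u^k_{h+1}+\rho_k\ell_k.
\]
The width in force was computed at the latest plan $k'\le k$, using $u^k_{h+1}$. We have $\rho_{k'}\le\rho_k$, and $\hat\Lambda_k\preceq2\hat\Lambda_{k'}$ by (F3). Inserting this $\nu$ in \eqref{eq:width} proves
\begin{equation}\label{eq:key}
w^k_h(s_k,a_k)\le P_k\cdot u^k_{h+1}+\xi+3\rho_k\ell_k.
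\end{equation}
The error at the next step enters with coefficient one.

\emph{Step 2: summation over episodes.} Before each new plan, one of the determinants more than doubles. There are therefore at most $1+Hn\iota/\log2\le2Hn\iota$ plans. The policies are deterministic, so at most $J=2SHn\iota$ distinct pairs are played at step $h$. At most $t_0J$ records are unusable. By (F2), at most $2p\iota$ records have $\omega_k\ell_k^2>1$. We bound the widths of both kinds by $H$.

Let $Z=\sum_kc_k$ and $X=\sum_kP_k\cdot u^k_{h+1}$. Over the remaining records, (F2) gives
\[
\sum\ell_k\le\Big(\sum\omega_k^{-1}\Big)^{1/2}\Big(\sum\omega_k\ell_k^2\Big)^{1/2}\le\sqrt{K+Z/\tau}\,\sqrt{2p\iota}.
\]
Since $\omega_kc_k^2\le\tau c_k$, we have $\rho_k\le\beta+\sqrt{\tau Z}$. The choice of $\tau$ gives
\[
(\beta+\sqrt{\tau Z})(\sqrt K+\sqrt{Z/\tau})=\big((\beta\sqrt K)^{1/2}+Z^{1/2}\big)^2\le2(\beta\sqrt K+Z).
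\]
Summing \eqref{eq:key} now yields
\begin{equation}\label{eq:W}
W_h\le X+\xi K+9\sqrt{p\iota}\,(\beta\sqrt K+Z)+H(2p\iota+t_0J).
\end{equation}

\emph{Step 3: recursion over steps.} Over usable records, $\sum1/t_k\le J\log K\le J\iota$. Lemma~\ref{lem:P} implies
\[
Z\le\xi K+\gamma X+9HSJ\iota^2/\gamma.
\]
Take $\gamma=1/(9H\sqrt{p\iota})$ and substitute in \eqref{eq:W}. For an absolute constant $C'$,
\[
W_h\le(1+1/H)X+C'\big(H\iota\sqrt{pK}+\xi K\sqrt{p\iota}+H^3S^2np\,\iota^4\big).
\]
For $h=H$ we have $X=0$. For $h<H$, the update rule ensures $u^k_{h+1}(s)\le w^k_{h+1}(s,\pi^k_{h+1}(s))$ for all $s$. By the Azuma--Hoeffding inequality, except with probability $e^{-\iota}$,
\[
X\le\sum_ku^k_{h+1}(s'_k)+H\sqrt{K\iota}\le W_{h+1}+H\sqrt{K\iota}.
\]
Unrolling the recursion and using $(1+1/H)^H\le e$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reg}
Except with probability $e^{-\iota}$, the regret of Algorithm~\ref{alg:explore} is at most $5H\sqrt n\,U$.
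\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:first} and \ref{lem:sum}, the gaps of the played actions sum to at most $4H\sqrt n\,U$. The sum within one episode lies in $[0,H^2]$. By \eqref{eq:pdl}, its conditional mean is the suboptimality of that episode's policy. Azuma--Hoeffding adds at most $H^2\sqrt{K\iota}\le U$.
\end{proof}

Nothing so far requires a fixed initial distribution. Taking $K=N$ proves Theorem~\ref{thm:reg}(b).

\subsection{Refitting}

\begin{lemma}\label{lem:refit}
Suppose the initial states are drawn independently from $\mu$. Except with probability $(2HSA+2HSAK+1)e^{-\iota}$, the refitted rule satisfies
\[
\E_{s\sim\mu}\gap_1(s,\hat\pi_1(s))\le4U/K.
\]
\end{lemma}

\begin{proof}
\emph{There are enough new outcomes.} Fix $(h,s,a)$. Let $t$ be its number of visits during exploration, and let $\bar t=\sum_k\Pr_{\mu,\pi^k}[(s_h,a_h)=(s,a)]$. A Bernoulli variable $Y$ satisfies $\E e^{Y-2\E Y}\le1$. Applying this conditionally in each episode and using Markov's inequality gives $t\le2\bar t+\iota$, except with probability $e^{-\iota}$.

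If the triple has a usable record, then $t>t_0\ge3\iota$. In that case $\bar t\ge\iota$, and it has $t-t_0\le2\bar t$ usable records. Given the exploration, its number of replay visits is a sum of independent Bernoulli variables with total mean $8\bar t$. By the Chernoff bound, this number is at least $4\bar t$ except with probability $e^{-\bar t}\le e^{-\iota}$.

\emph{The refitted errors are bounded by the widths.} For each $(h,s,a)$, generate the replay outcomes by reading an infinite i.i.d.\ sequence. Take these sequences independent of each other and of the exploration. Condition on the exploration. Each usable record is then assigned a fixed entry of one sequence, and distinct records are assigned distinct entries. Define the refit from these entries whether or not the replay reads them. By the previous paragraph, this agrees with the actual refit outside the stated failure event.

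Under this conditioning, all $\omega_i$, $\hat x_i$, planning times and surrogates are fixed. The refitted $\hat V^i_{h+1}$ depends only on entries assigned to episodes before $i$. Hence the new noises $\zeta_i$ are $H$-subgaussian martingale differences. For a fixed plan and a fixed $(h,s,a)$, their coefficients $\omega_ix^\top\hat\Lambda_k^{-1}\hat x_i$ in \eqref{eq:noise} are deterministic. The squares of these coefficients sum to at most $\|x\|^2_{\hat\Lambda_k^{-1}}$, because $\omega_i\le1$. So \eqref{eq:noise} holds with $g=1$, except with probability $2e^{-\iota}$. Take a union bound over the at most $HSAK$ backups.

The sets $\cA_h(s)$ are unchanged and still contain the optimal actions. The induction in Lemma~\ref{lem:first}, now with $g=1$, gives $|\hat Q_h-Q^*_h|\le w_h$ and $|\hat V_h-V^*_h|\le u_h$ throughout the refit. When $\hat\pi_1(s)$ is last set, every action in $\cA_1(s)$ has width at most $u^K_1(s)$. Therefore
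\[
\gap_1(s,\hat\pi_1(s))\le2u_1^K(s).
\]
This also holds if $\hat\pi_1(s)$ is never set, since then $u^K_1(s)=H$.

\emph{The final widths are small.} Monotonicity of $u_1$ and Azuma--Hoeffding for the initial states of the exploration give, except with probability $e^{-\iota}$,
\[
K\,\E_\mu u_1^K\le\sum_k\E_\mu u^k_1\le W_1+H\sqrt{K\iota}\le2U.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:pac} and \ref{thm:reg}(a)}

Let $\mu_j$ be the law of $s_j$ under $\pi^{\rm out}_1,\dots,\pi^{\rm out}_{j-1}$. Conditionally on the earlier stages, stage $j$ has i.i.d.\ initial states with law $\mu_j$. With probability at least $1-\delta$, the lemmas hold in all $H$ stages. By \eqref{eq:pdl} and Lemma~\ref{lem:refit}, the suboptimality of $\pi^{\rm out}$ is
\[
\sum_{j=1}^H\E_{s\sim\mu_j}\gap_j(s,\pi^{\rm out}_j(s))\le4HU/K.
\]
Each stage uses $9K$ episodes. This proves Theorem~\ref{thm:pac}.

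For the regret, split \eqref{eq:pdl} in each episode into the steps that follow $\pi^{\rm out}$ and the remaining steps. The former contribute at most $4HU/K$ per episode. In one stage, the latter contribute at most $5H\sqrt n\,U$ during exploration, by Lemma~\ref{lem:reg}, and eight times as much during replay. If the $N$ episodes end before the schedule does, the regret is only smaller. The total is at most
\[
4HUN/K+45H^2\sqrt n\,U\le49H^2\sqrt n\,U.
\]
Substituting $K\le N/(H\sqrt n)+1$ and $\xi\le H$ proves Theorem~\ref{thm:reg}(a). \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Let $q=\lfloor(r-1)^{1/k}\rfloor$ and $L=\lceil\log_2q\rceil$. Take $C_k$ large enough that $q\ge100$. Then $q^k-1$ is at least a constant multiple of $r$, with the constant depending on $k$, and $4^{H-1}\ge q^k$.

\paragraph{A similarity matrix.} Normalized random sign vectors and Hoeffding's inequality give $q$ unit vectors in dimension $O(\log q)$ whose pairwise inner products lie in $[-1/13,1/13]$. Multiply their Gram matrix by $13/16$ and add $3/16$ to every entry. The resulting symmetric matrix $\psi$ has rank $O(\log q)$, unit diagonal, and off-diagonal entries in $[1/8,1/4]$. For $a\ne b$ and any $c$,
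\begin{equation}\label{eq:tri}
\psi(a,b)\psi(b,c)\le\psi(a,c),\qquad\text{with equality if }b=c.
\end{equation}
Indeed, for $b\neq c$ the left side is at most $1/16$. For words $s,z\in[q]^k$, put $\Psi(s,z)=\prod_l\psi(s_l,z_l)$.

\paragraph{The kernel.} The states are the words in $[q]^k$ and an absorbing state $\bot$. The initial state is a fixed word $s^\circ$. The actions are triples $(l,b,t)\in[k]\times[q]\times[L]$. Give the letters distinct $L$-bit codes, and let $b[t]$ be bit $t$ of the code of $b$.

The action $(l,b,t)$ is \emph{legal} at a word $s$ if $b[t]\ne s_l[t]$. It then \emph{points to} the word $s'$ obtained by replacing $s_l$ with $b$. It moves to $s'$ with probability $4\psi(s_l,b)\le1$, and to $\bot$ otherwise. Every other pair is illegal and moves to $\bot$. This includes pairs involving states or actions added to reach the sizes $S$ and $A$. The next-state rank is at most $q^k+1\le r$.

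\paragraph{The rewards.} Put $\Delta=3\cdot8^k\eps$, which is at most $1/4$ for small $c_k$, and $\Delta_h=4^{1-h}\Delta$. The targets are indexed by $z\in\mathcal Z=[q]^k\setminus\{s^\circ\}$. For a legal pair pointing to $s'$, define
\[
f^z_h(s,(l,b,t))=\Delta_h\,\psi(s_l,b)\,\Psi(s',z).
\]
Set $f^z_h=0$ on illegal pairs. Let $v^z_h=\max_af^z_h(\cdot,a)$, $v^z_{H+1}=0$, and $g^z_h(s,a)=f^z_h(s,a)-P_h(s,a)\cdot v^z_{h+1}$.

By \eqref{eq:tri}, $0\le v^z_h(s)\le\Delta_h\Psi(s,z)$ for every word $s$. If $s\ne z$, the upper bound is attained: choose $l$ with $s_l\ne z_l$, take $b=z_l$, and choose a bit where the two letters differ. Since $4\Delta_{h+1}=\Delta_h$, we obtain the following cases.
\begin{itemize}
\item If $(s,a)$ points to $z$, then $0\le g^z_h(s,a)\le\Delta_h$.
\item Otherwise $g^z_h(s,a)=0$ for $h<H$, and $0\le g^z_H(s,a)\le\Delta_H$.
\end{itemize}
In target $z$, the reward is Bernoulli with mean $1/2+g^z_h(s,a)$, independent of the next state. Backward induction gives
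\[
Q^*_h=(H-h+1)/2+f^z_h.
\]

\paragraph{The subspaces.} Let $E$ be the column space of $\psi$. On words $s$,
\[
f^z_h(s,(l,b,t))=\Delta_h\,\mathbf 1\{s_l[t]\ne b[t]\}\,\psi(s_l,b)\,\psi(b,z_l)\prod_{l'\ne l}\psi(s_{l'},z_{l'}).
\]
Let $\cF$ be spanned by the constants and the functions $\mathbf 1\{s_l[t]=c\}\prod_{l'}e_{l'}(s_{l'})$, over all $l,t$, bits $c$ and $e_{l'}\in E$. Let $\cG$ be spanned by the constants and the functions $\mathbf 1\{l=l',t=t',b[t]=c\}\,e(b)e'(b)$, over all $l',t',c$ and $e,e'\in E$. Extend these functions, other than the constants, by zero to $\bot$ and to the added states and actions.

The columns of $Q^*_h$ lie in $\cF$ and its rows lie in $\cG$. Neither space depends on $z$. Their dimensions are at most $1+2kL(\dim E)^k$ and $1+2kL(\dim E)^2$, which proves (i).

For the source, enlarge the smaller space so that both have a common dimension $d$. This is possible when $C_k$ is large. Let $F,G$ be orthonormal bases of the orthogonal complements of the constants within $\cF,\cG$. Take mean rewards $\frac12+\frac12FG^\top$, and send every pair to one fixed state. Each optimal $Q$-matrix of this source has rank $d$, column space $\cF$ and row space $\cG$. Hence $\alpha=1$. The source does not depend on $z$, so its samples carry no information about $z$.

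\paragraph{A policy is good for few targets.} The optimal value in target $z$ is $H/2+\Delta\Psi(s^\circ,z)\ge H/2+3\eps$. For a policy $\pi$, let
\[
m_\pi(z)=\sum_h\Delta_h\Pr\nolimits_\pi[(s_h,a_h)\text{ points to }z].
\]
These probabilities are the same in all targets, and $\sum_zm_\pi(z)\le4\Delta/3$. The value of $\pi$ in target $z$ is at most $H/2+m_\pi(z)+\Delta_H$, and $\Delta_H\le\Delta/q^k\le\eps$. Thus $\eps$-optimality requires $m_\pi(z)\ge\eps$. This holds for at most $4\cdot8^k\le|\mathcal Z|/3$ targets.

\paragraph{Information.} Consider an algorithm that makes at most $N_0$ queries. Let $\mathbb P_z$ be the law of its interaction in target $z$, and let $\mathbb P_0$ be the law when all reward means are $1/2$. For $0\le g\le1/4$, the divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+g)$ is $-\frac12\log(1-4g^2)\le4g^2$. A query points to at most one word, so the chain rule gives
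\[
\sum_{z\in\mathcal Z}\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le4N_0(\Delta^2+q^k\Delta_H^2)\le8N_0\Delta^2.
\]
By Pinsker's and Jensen's inequalities, the success probability averaged over $z$ is at most $1/3+2\Delta\sqrt{N_0/|\mathcal Z|}$. For this to reach $2/3$, we need $N_0\ge|\mathcal Z|/(36\Delta^2)$. This proves (ii).

Finally, let $N\ge r$. Choose $\eps$ to be a small enough multiple of $\sqrt{r/(NH)}$ that $\Delta\le1/4$ and $NH<|\mathcal Z|/(36\Delta^2)$. Suppose the expected regret were at most $\eps N/3$ on every target. By Markov's inequality, the policy of a uniformly random episode would be $\eps$-optimal with probability at least $2/3$. Since $N$ episodes use $NH$ samples, this contradicts the bound just proved. \qed

\section{Omitted Proofs for the Source Phase}\label{app:src}

\subsection{Proof of Proposition~\ref{prop:src}}

Fix a source and a step. Write $Q=Q^*_{m,h}$, $\bar Q=Q+E$ and $\sigma=\sigma_d(Q)$. Since $\varrho\le1/3$, we have $\|E\|_{\rm op}\le\eta\sqrt{SA}\le\sigma/4$. Let $\hat F$ hold the top $d$ left singular vectors of $\bar Q$. By Weyl's inequality,
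\[
\sigma_d(Q^\top\hat F)\ge\sigma_d(\bar Q)-\|E\|_{\rm op}\ge\sigma/2.
\]
The columns of $Q^\top\hat F$ therefore span the row space of $Q$. Each unit vector $g$ in that space equals $Q^\top\hat Fv$ for some $v$ with $\|v\|_2\le2/\sigma$. The vector $\hat g=\bar Q^\top\hat Fv$ lies in $\hat\cG_h$. Each column of $E$ has norm at most $\eta\sqrt S$, so
\[
\|\hat g-g\|_\infty\le2\eta\sqrt S/\sigma\le2\chi\eta/\sqrt A.
\]

Expand each basis vector of $\cW_2$ in the source basis vectors, and replace each source vector $g$ by $\hat g$. This defines a linear map $L_2:\cW_2\to\hat\cG_h$ whose entrywise error on each basis vector is at most $2\chi\eta\alpha dM/\sqrt A$. Since $\dim\cW_2\le dM$, the coordinates of any $g\in\cW_2$ have $\ell_1$ norm at most $\sqrt{dM}\|g\|_2\le\sqrt{dMA}\|g\|_\infty$. Hence $\|L_2g-g\|_\infty\le\varrho\|g\|_\infty$. Transposition gives a map $L_1:\cW_1\to\hat\cF_h$ with the same property. For a mode that is not transferred, use the identity.

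Let $\mathcal L$ apply $L_2$ to the rows and then $L_1$ to the columns. The first operation leaves the columns in $\cW_1$, and the second leaves the rows in $\hat\cG_h$. The relative entrywise error is at most $\varrho+\varrho(1+\varrho)\le3\varrho$. \qed

\subsection{Proof of Theorem~\ref{thm:alpha}}

We use the guarantee of LSVI-UCB under misspecification \cite[Theorem~3.2]{jin20}. Let $\phi_h\in\R^D$ satisfy $\|\phi_h\|_2\le1$. Suppose the rewards and the kernel are within $\zeta$, in absolute value and in $\ell_1$ respectively, of a model that is linear in $\phi_h$. Suppose also that in this model the coefficient vectors of the reward, and of the backup of any $g$ with $|g|\le1$, have norm at most $\sqrt D$. Then the regret is $\tilde O(\sqrt{D^3H^3T}+\zeta DHT)$ with high probability.

Choose $\eta$ so that $\varrho=1/(6\sqrt T)$. Then $1/\eta^2=144\chi^2\alpha^2(dM)^3T$, and LR-EVI uses the claimed number of source samples. Let $\mathcal L'=\mathcal L/(1+3\varrho)$. If $\|Q\|_\infty\le1$, then $\|\mathcal L'Q\|_\infty\le1$ and $\|\mathcal L'Q-Q\|_\infty\le6\varrho$.

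Apply $\mathcal L'$ to $\bar R_h$ and to every slice of $P_h$, obtaining $\tilde R_h$ and a signed kernel $\tilde P_h$. For $|g|\le1$, linearity gives $\tilde P_hg=\mathcal L'(P_hg)$. This function is bounded by one and is within $6\varrho$ of $P_hg$. Taking the supremum over $g$ shows that $\|\tilde P_h(s,a)-P_h(s,a)\|_1\le6\varrho$. Likewise, $\tilde R_h$ is bounded by one and is within $6\varrho$ of $\bar R_h$.

The space $\hat\cF_h\otimes\hat\cG_h$ has dimension at most $D=d^2M^2$. By the Kiefer--Wolfowitz theorem \cite[Theorem~21.1]{ls20}, it has a basis $\phi_h$ with $\|\phi_h\|_2\le1$ and $\|\theta\|_2\le\sqrt D\|\phi_h\cdot\theta\|_\infty$ for all $\theta$. The quoted guarantee applies with $\zeta=6\varrho=1/\sqrt T$, and gives regret $\tilde O(\sqrt{d^6M^6H^3T})$. \qed

\end{document}
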